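# Quadratic Optimal Transport is Ground Cost Robust

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal transport (OT) plan is computed for one ground cost and may be arbitrarily bad for another. Paty and Cuturi showed that convex regularization amounts to playing against an adversary who perturbs this cost. We prove that, when one marginal is log-concave, the quadratic plan already withstands an adversary who changes the exponent. For every $1<p<\infty$, every log-concave $\mu$ on $\mathbb R^d$ and every target $\nu$, the Brenier map satisfies
$$\|T-\mathrm{id}\|_{L^p(\mu)}\le C_p\,W_p(\mu,\nu),$$
where $C_p$ depends on $p$ alone. This is a nonlinear, dimension-free Calderón–Zygmund theorem. The entropic plan obeys the same bound up to an additive term of order $\sqrt{\varepsilon d}$. The inequality fails for $p=1$, for $p=\infty$, and for general sources. A main step of the proof is that projection onto Lipschitz functions preserves Kantorovich's dual constraint.

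## 1 Introduction

Most uses of OT rely on the quadratic cost $c_0(x,y)=\frac12|x-y|^2$, whose optimal map is the gradient of a convex function (Brenier, 1991). The loss that matters in an application may weigh long displacements quite differently. On the line this does no harm, since the monotone map is optimal for all convex costs. In higher dimension each exponent has its own optimal map, and one would like to know what is lost by using the quadratic one.

**Robustness.** Paty & Cuturi (2020) proved that regularizing OT is equivalent to maximizing the unregularized cost over ground costs, with a penalty for leaving the prior $c_0$. For the usual regularizers they found an optimal adversarial cost of the separable form $\phi(x)+\psi(y)$. Such a cost gives the same value to every plan, so it seems to say nothing about how a plan performs under another geometry. We show that it does: its distance to $c_0$ controls the performance of the plan for every power cost.

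**Estimates on the displacement.** For a source bounded below on a convex domain, Bouchitté, Jimenez & Rajesh (2007) bound $\|T-\mathrm{id}\|_\infty$ by a multiple of $W_2^{2/(d+2)}$. Finer estimates come from harmonic approximation (Goldman & Otto, 2020; Goldman, Huesmann & Otto, 2021), which Goldman, Koch & Trevisan (2026) develop for $p$-costs and apply to random matching. These methods are local and their constants depend on the dimension. Dimension-free estimates are available under regularity or convexity assumptions on both marginals, see e.g. Kolesnikov (2013) and Gwozdz (2026). We know of no earlier comparison of $\|T-\mathrm{id}\|_p$ with $W_p$ for arbitrary targets and $p\ne2$, even when $\mu$ is uniform on a square.

**The linear case.** Brenier's theorem is a nonlinear Helmholtz decomposition. If $\nu=(\mathrm{id}+\epsilon\xi)_\#\mu$, then formally $T\approx\mathrm{id}+\epsilon\nabla u$, where $\nabla u$ is the projection of $\xi$ onto gradients in $L^2(\mu)$. The $L^p$-boundedness of this projection is a case of the Calderón–Zygmund theorem. It holds on convex domains (Geng & Shen, 2010), and with dimension-free constants for smooth log-concave weights (Bakry, 1987). Our result says that the nonlinear projection is bounded too, with no smallness or regularity assumption.

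**Contributions.** For a log-concave source and an arbitrary target:

1. We bound the $p$-cost of any plan by $W_p$ plus its pointwise duality gap for $c_0$. In particular the Brenier map is optimal up to a constant for every $1<p<\infty$ (§3).
2. We apply this to regularized plans, and show that neither the range of $p$ nor the assumption on the source can be dropped (§4).
3. We prove that a separable cost lying below $c_0$ stays below $c_0$ when its two terms are projected onto Lipschitz functions (§5).
4. We deduce the estimate for $p\ge2$ (§6), and prove it for $p<2$ by comparison with an almost incompressible flow (§7).

**Origin of the tools.** Testing with Lipschitz truncations goes back to Acerbi & Fusco (1984) and Lewis (1993), and dimension-free truncations appear in Ambrosio, Bruè & Trevisan (2018). Inequalities between level sets follow Burkholder & Gundy (1970) and Caffarelli & Peral (1998). Testing a variational inequality with an operator that preserves the constraint is an idea of Brezis & Stampacchia (1968). Ouyang, Spector & Stockdale (2026) use an obstacle problem in place of the Calderón–Zygmund decomposition for the linear Riesz transform. Fathi, Gozlan & Prod'homme (2020) study Brenier maps through classes of functions preserved by Sinkhorn's iteration. The time-averaged flux and the use of displacement convexity in §7 are inspired by Goldman & Otto (2020).

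## 2 Background on Optimal Transport and Notations

We write $|\cdot|$ for the Euclidean norm, $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$, and $\mathrm{Lip}_\lambda$ for the $\lambda$-Lipschitz functions on $\mathbb R^d$. We set $(\phi\oplus\psi)(x,y)=\phi(x)+\psi(y)$.

**Kantorovich formulation.** Let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$, let $\mathcal T_c(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi$, and let $W_p$ be the $p$-Wasserstein distance. We refer to Santambrogio (2015) for existence and duality. If $\mu$ has a density, a unique gradient of a convex function pushes $\mu$ to $\nu$ (Brenier, 1991; McCann, 1995). We call it the Brenier map.

For bounded $f$, the transform $f^c(z)=\inf_x\{c_0(x,z)-f(x)\}$ is bounded and Lipschitz. If moreover $f\in\mathrm{Lip}_\lambda$, then $f^c\in\mathrm{Lip}_\lambda$. The infimum is then attained at a single point $S_f(z)$ wherever $f^c$ is differentiable, hence almost everywhere.

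**Log-concave measures.** A probability measure is *log-concave* if it has a density $e^{-V}$ on an affine subspace, with $V$ convex, lower semi-continuous and possibly infinite. It has moments of all orders. We call it *regular* if $V$ is smooth on all of $\mathbb R^d$ with bounded Hessian. The convolution of a log-concave measure with $\mathcal N(0,\sigma^2I)$ is regular, with $0\preceq\nabla^2V\preceq\sigma^{-2}I$.

For regular $\mu$, let $P_\varepsilon$ be the semigroup of the diffusion $d\zeta_t=d\beta_t-\frac12\nabla V(\zeta_t)\,dt$, where $\beta$ is a Brownian motion. We use four standard facts. In the first three, $f$ and $h$ are bounded and Lipschitz.

**(F1)** $P_\varepsilon$ is symmetric in $L^2(\mu)$, and $\varepsilon^{-1}\int h\,(f-P_\varepsilon f)\,d\mu\to\frac12\int\nabla h\cdot\nabla f\,d\mu$ as $\varepsilon\to0$ (Bakry, Gentil & Ledoux, 2014).

**(F2)** If $f\in\mathrm{Lip}_\lambda$, then $P_\varepsilon f$ and $\varepsilon\log P_\varepsilon e^{f/\varepsilon}$ belong to $\mathrm{Lip}_\lambda$. Indeed, by convexity of $V$, the distance between two solutions driven by the same $\beta$ does not increase.

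**(F3)** As $\varepsilon\to0$, almost everywhere,
$$-\varepsilon\log P_\varepsilon e^{f/\varepsilon}\to f^c,\qquad \frac{P_\varepsilon(he^{f/\varepsilon})}{P_\varepsilon e^{f/\varepsilon}}\to h\circ S_f .$$
Indeed, if $\zeta_0=z$, Gronwall's lemma gives $|\zeta_\varepsilon-z-\beta_\varepsilon|\le C\varepsilon(1+|z|+\sup_{t\le\varepsilon}|\beta_t|)$. So $\zeta_\varepsilon$ satisfies a large deviation principle with rate $c_0(\cdot,z)$, and Varadhan's lemma applies (Dembo & Zeitouni, 1998).

**(F4)** Let $\kappa$ be a measure on $\mathbb R^d\times\mathbb R^d$ that is $c_0$-optimal between its marginals, both at most $\mu$. Then its image $\kappa_t$ under $(x,z)\mapsto(1-t)x+tz$ is at most $\mu$ for $t\in[0,1]$. This follows from the convexity of $V$ and the inequality $\rho_t((1-t)x+tz)\le\rho_0(x)^{1-t}\rho_1(z)^t$, valid $\kappa$-a.e. for the densities $\rho_t$ of $\kappa_t$ (McCann, 1997).

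## 3 Ground Cost Robustness

### 3.1 Definition and Main Result

**Definition 1.** A pair of Borel functions $\phi,\psi:\mathbb R^d\to[-\infty,\infty)$ is *admissible* if $\phi\oplus\psi\le c_0$. Its *gap* is $G=c_0-\phi\oplus\psi\ge0$.

A proper lower semi-continuous convex function $\Phi$ gives the admissible pair $(\frac12|\cdot|^2-\Phi,\ \frac12|\cdot|^2-\Phi^*)$. Its gap $\Phi(x)+\Phi^*(y)-x\cdot y$ vanishes on the graph of $\nabla\Phi$.

**Theorem 1.** *For $1<p<\infty$ there is $A_p\ge1$, depending only on $p$, with the following property. Let $\mu$ be log-concave on $\mathbb R^d$, let $(X,Y)$ be a coupling of $\mu$ with any probability measure $\nu$, and let $G$ be the gap of an admissible pair. Then*
$$\|X-Y\|_p\le C_p\,W_p(\mu,\nu)+2A_p\big\|\sqrt{G(X,Y)}\big\|_p,\qquad C_p=2+2A_p^2. \tag{1}$$
*One can take $A_p=4p$ for $p\ge2$, and $A_p$ bounded on compact subsets of $(1,\infty)$.*

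We derive it from the case of equal marginals, which is proved in §5–§7.

**Theorem 2.** *If $X$ and $Z$ have the same log-concave law and $G$ is the gap of an admissible pair, then*
$$\|X-Z\|_p\le A_p\big\|\sqrt{G(X,Z)}\big\|_p .$$

*Proof of Theorem 1.* Assume that the right side of (1) is finite. Then $\nu$ has a finite $p$-th moment, and $\phi(X)$, $\psi(Y)$ are a.s. finite. By gluing, choose $Z\sim\mu$ with $\|Y-Z\|_p=W_p(\mu,\nu)$. Put $v=Y-X$ and $\xi=Y-Z$. For $s\in(0,1)$ let
$$\tilde\psi(z)=\sup_y\Big\{\psi(y)-\frac{|y-z|^2}{2s}\Big\}.$$
Since $|x-y|^2\le\frac{|x-z|^2}{1-s}+\frac{|z-y|^2}{s}$, the pair $((1-s)\phi,(1-s)\tilde\psi)$ is admissible. Taking $y=Y$ in the supremum, its gap satisfies
$$\tilde G(X,Z)\le\frac{|v-\xi|^2}2-(1-s)\Big(\frac{|v|^2}2-G(X,Y)-\frac{|\xi|^2}{2s}\Big)=(1-s)G(X,Y)+\frac{|sv-\xi|^2}{2s}.$$
Theorem 2 gives
$$\|v\|_p-\|\xi\|_p\le A_p\Big(\big\|\sqrt{G(X,Y)}\big\|_p+\frac{s\|v\|_p+\|\xi\|_p}{\sqrt{2s}}\Big).$$
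Choose $s=1/(2A_p^2)$ and absorb the resulting term $\frac12\|v\|_p$. ∎

### 3.2 The Brenier Map

**Corollary 1.** *Let $\mu$ have a log-concave density on $\mathbb R^d$, and let $T$ be the Brenier map from $\mu$ to any $\nu$. For $1<p<\infty$,*
$$W_p(\mu,\nu)\le\|T-\mathrm{id}\|_{L^p(\mu)}\le C_p\,W_p(\mu,\nu), \tag{2}$$
*with $C_p\le33p^2$ for $p\ge2$. If $W_\infty(\mu,\nu)\le r$, then $\mu(|T-\mathrm{id}|>tr)\le e^{2-\sqrt{t/90}}$ for all $t>0$.*

*Proof.* The gap vanishes on the graph of $T$, which gives (2). The tail bound is trivial for $t\le360$. Otherwise use Markov's inequality with $p=\sqrt{t/90}$ and $33e<90$. ∎

**Corollary 2.** *For $1<p_0\le p_1<\infty$, let $\mathcal C$ be the cone of costs $c(x,y)=\int|x-y|^p\,m(dp)$, where $m$ is a finite positive measure on $[p_0,p_1]$. There is $C=C(p_0,p_1)$ such that, in the setting of Corollary 1,*
$$\int c(x,T(x))\,d\mu(x)\le C\,\mathcal T_c(\mu,\nu)\qquad\text{for all }c\in\mathcal C .$$

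*Proof.* Integrate the $p$-th power of (2) against $m$, and use $\int W_p^p\,m(dp)\le\mathcal T_c$. ∎

Thus an adversary who picks a cost in $\mathcal C$ after seeing the Brenier map gains at most a constant factor over one who must announce the cost first.

## 4 Examples

### 4.1 Regularized and Unregularized Plans

**Example 1 (Entropic regularization).** Let $\mu$ have a log-concave density and $\nu$ a finite second moment. Let the law of $(X,Y)$ minimize $\int c_0\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu)$ over $\Pi(\mu,\nu)$. Then for $1<p<\infty$,
$$\|X-Y\|_p\le C_p\,W_p(\mu,\nu)+2A_p\sqrt{2\varepsilon(d+p)} .$$
The proof is in Appendix A.1.

**Example 2 (Sparse regularizations).** A quadratically regularized plan has density proportional to $(c_\star-c_0)_+$, where $c_\star$ is the separable adversarial cost. More generally, suppose that $(X,Y)$ is concentrated on $\{c_\star\ge c_0\}$, for a separable $c_\star$ with $c_\star\le c_0+\delta$ on $\operatorname{supp}\mu\times\operatorname{supp}\nu$. Extending the two terms of $c_\star-\delta$ by $-\infty$ outside the supports gives an admissible pair with $G(X,Y)\le\delta$. For log-concave $\mu$ we get
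$$\|X-Y\|_p\le C_pW_p(\mu,\nu)+2A_p\sqrt\delta .$$

**Example 3 (Polar factorization).** Let $\mu$ have a log-concave density, let $S:\mathbb R^d\to\mathbb R^d$ be measurable, and let $\nabla\Phi$ be the gradient of a convex function with the same law as $S$ under $\mu$. Then (2) gives
$$\|\nabla\Phi-\mathrm{id}\|_{L^p(\mu)}\le C_p\|S-\mathrm{id}\|_{L^p(\mu)} .$$
Likewise, any bound on $W_p(\mu,\nu)$, for instance a matching rate or a central limit rate, becomes a bound on the Brenier map, whatever coupling was used to prove it.

### 4.2 Limits of Robustness

**Proposition 1.**

1. *Let $\mu$ be uniform on the unit disc and $p\in[1,\infty]$. A constant for which (2) holds for all $\nu$ is at least $(p^*-2)/2$, where $p^*=\max(p,\frac p{p-1})$. In particular there is none for $p=1$ or $p=\infty$.*
2. *For each $p\in(1,\infty)\setminus\{2\}$, there are finitely supported $\mu,\nu$ in the plane such that all $c_0$-optimal plans have an arbitrarily large ratio $\|X-Y\|_p/W_p(\mu,\nu)$.*

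The proof is in Appendix A.2.

## 5 Truncation of Separable Costs

**Lemma 1.** *It suffices to prove Theorem 2 when the common law $\mu$ is regular, $\phi$ and $\psi$ are bounded and Lipschitz, and $\psi=\phi^c$.*

*Proof.* Assume that $\|\sqrt{G(X,Z)}\|_p<\infty$. The clipping map $k_n$ onto $[-n,n]$ is odd, nondecreasing and 1-Lipschitz, so $k_n(a)+k_n(b)$ lies between $0$ and $a+b$. Hence $(k_n\circ\phi,k_n\circ\psi)$ is admissible. Its gap is at most $\max(G,c_0)$ and tends to $G$ wherever $G$ is finite. By dominated convergence we may assume that the pair is bounded.

Replacing $\phi$ by $\psi^c$, and then $\psi$ by $\phi^c$, makes both functions Lipschitz and does not increase the gap. Finally replace $(X,Z)$ by $(X+\sigma N,Z+\sigma N)$, with $N$ an independent standard Gaussian vector. This leaves $X-Z$ unchanged, and dominated convergence applies as $\sigma\to0$. ∎

We make these assumptions from now on. Fix $\lambda>0$ and $\tau\ge0$, and let
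$$\theta(a)=\operatorname{sign}(a)\,(|a|-\tau)_+,\qquad\Theta=\tfrac12\theta^2 .$$
The function $\Theta$ is convex, with derivative $\theta$.

**Definition 2.** A *$(\lambda,\tau)$-truncation* of a bounded Lipschitz function $\phi$ is a bounded minimizer of $f\mapsto\int\Theta(\phi-f)\,d\mu$ over $\mathrm{Lip}_\lambda$.

Clipping $f$ to $[\inf\phi,\sup\phi]$ does not increase the objective, so truncations exist by the Arzelà–Ascoli theorem. For $\tau=0$ the truncation is the $L^2(\mu)$-projection onto $\mathrm{Lip}_\lambda$.

**Lemma 2.** *Let $f$ be a $(\lambda,\tau)$-truncation of $\phi$, and let $w=\phi-f$. Then $\int\theta(w)\,d\mu=0$, and there is a coupling $\omega$ of $\theta(w)_-\mu$ and $\theta(w)_+\mu$ concentrated on pairs $(x^-,x^+)$ with*
$$w(x^-)<-\tau,\qquad w(x^+)>\tau,\qquad f(x^+)-f(x^-)=\lambda|x^+-x^-|. \tag{3}$$
*If $\tau=0$, then moreover*
$$\lambda^2\mu(f\ne\phi)\le\int|\nabla f|^2d\mu\le\int\nabla f\cdot\nabla\phi\,d\mu. \tag{4}$$

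*Proof.* The first-order condition reads
$$\int\theta(w)(h-f)\,d\mu\le0\qquad\text{for all }h\in\mathrm{Lip}_\lambda .$$
Taking $h=f\pm1$ gives $\int\theta(w)\,d\mu=0$. The condition then says that $f/\lambda$ is a Kantorovich–Rubinstein potential for the measures $\theta(w)_\mp\mu$. Any $W_1$-optimal coupling $\omega$ therefore satisfies (3).

Let $\tau=0$. By (3), almost every point of $\{w\neq0\}$ is an end of a nontrivial segment along which $f$ has slope $\lambda$. So $|\nabla f|=\lambda$ a.e. on that set, which is the first inequality in (4). By (F2) we may take $h=P_\varepsilon f$, and (F1) gives $\int\nabla w\cdot\nabla f\,d\mu\ge0$, which is the second. ∎

The next result concerns two separate minimization problems, neither of which involves $c_0$.

**Proposition 2.** *A bounded Lipschitz admissible pair $(\phi,\psi)$ has $(\lambda,\tau)$-truncations $f$ and $g$ such that $f\oplus g\le c_0$.*

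*Proof.* Take any truncations $f$ of $\phi$ and $g$ of $\psi$. Put $w=\phi-f$ and $k=f^c\in\mathrm{Lip}_\lambda$. We will show that $\min(g,k)$ is also a truncation of $\psi$, which proves the result.

Define the bounded functions
$$k_\varepsilon=-\varepsilon\log P_\varepsilon e^{f/\varepsilon},\qquad\chi_\varepsilon=\varepsilon+(g-k_\varepsilon)_+,\qquad\rho_\varepsilon=e^{f/\varepsilon}\,P_\varepsilon\big(\chi_\varepsilon e^{k_\varepsilon/\varepsilon}\big).$$
By (F2), $k_\varepsilon\in\mathrm{Lip}_\lambda$. The map $(a,b)\mapsto a+\varepsilon\log(\varepsilon+(b-a)_+)$ is nondecreasing in both variables and commutes with adding a common constant. It is therefore 1-Lipschitz for the maximum norm, and so $k_\varepsilon+\varepsilon\log\chi_\varepsilon\in\mathrm{Lip}_\lambda$. A second use of (F2) gives
$$\varepsilon\log\rho_\varepsilon-f\in\mathrm{Lip}_\lambda .$$
Hence $\rho_\varepsilon(x^+)\ge\rho_\varepsilon(x^-)$ for every pair satisfying (3). Integrating against $\omega$ and using the symmetry of $P_\varepsilon$,
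$$0\le\int\theta(w)\rho_\varepsilon\,d\mu=\int\chi_\varepsilon\,\frac{P_\varepsilon(\theta(w)e^{f/\varepsilon})}{P_\varepsilon e^{f/\varepsilon}}\,d\mu .$$
The last integrand is bounded uniformly in $\varepsilon\le1$. By (F3),
$$\int(g-k)_+\,\theta(w\circ S_f)\,d\mu\ge0 .$$

Admissibility at the pair $(S_f(z),z)$ gives $\psi(z)-k(z)\le-w(S_f(z))$. As $\theta$ is odd and nondecreasing, we obtain $\int(g-k)_+\,\theta(\psi-k)\,d\mu\le0$. By convexity of $\Theta$,
$$\int_{\{g>k\}}\big[\Theta(\psi-g)-\Theta(\psi-k)\big]d\mu\ge-\int(g-k)_+\,\theta(\psi-k)\,d\mu\ge0 .$$
So the objective at $\min(g,k)$ is no larger than at $g$. ∎

## 6 Costs That Grow Faster than the Prior

Write $U=|X-Z|$, which has moments of all orders. When no argument is shown, gaps inside probabilities and expectations are evaluated at $(X,Z)$.

**Proposition 3.** *For all $r,\delta>0$,*
$$\tfrac12\,\mathbb E\big[(U-r-4\delta)_+^2\big]\le\delta^2\,\mathbb P(U>r)+2\,\mathbb E\big[G\,\mathbf 1_{G>\delta^2}\big]. \tag{5}$$

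*Proof.* Let $\lambda=r+2\delta$ and $\tau=\delta^2/2$. Take $f,g$ from Proposition 2, with gap $G'=c_0-f\oplus g\ge0$. Abbreviate $G(X,Z)$ and $G'(X,Z)$ to $G$ and $G'$, and put
$$a=(\phi-f)(X),\qquad b=(\psi-g)(Z),\qquad\Delta=\theta(a)+\theta(b).$$
Then $a+b=G'-G$. Since $X$ and $Z$ both have law $\mu$, Lemma 2 gives $\mathbb E\Delta=0$. The form of $\theta$ gives
$$\Delta\ge\min(0,G'-G)\ge-G,\qquad\Delta\ge G'-G-\delta^2. \tag{6}$$

We use the following observation twice. If a point $x$ satisfies
$$|x-Z|\le\lambda\qquad\text{and}\qquad f(x)\ge f(X)+\lambda(\lambda-U), \tag{7}$$
then $0\le G'(x,Z)\le G'+\frac12\lambda^2-\frac12U^2-\lambda(\lambda-U)$. This means that $G'\ge\frac12(U-\lambda)^2$.

*Long moves make $\Delta$ large.* If $U\ge\lambda$, the point of $[X,Z]$ at distance $\lambda$ from $Z$ satisfies (7). Also $\frac12t^2-2\delta^2\ge\frac12(t-2\delta)^2$ for $t\ge2\delta$. The second bound in (6) therefore yields
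$$\Delta_+\ge\tfrac12(U-\lambda-2\delta)_+^2-G\,\mathbf 1_{G>\delta^2}. \tag{8}$$

*Short moves with a small gap do not make $\Delta$ negative.* Suppose that $U\le r$, $G\le\delta^2$ and $\Delta<0$. Then $a<-\tau$ or $b<-\tau$. The two cases are symmetric, so assume the first. By (3), almost surely there is $x^+$ at a distance $\ell>0$ from $X$ with
$$f(x^+)=f(X)+\lambda\ell,\qquad\phi(x^+)\ge\phi(X)+\lambda\ell+\delta^2 .$$
Therefore
$$0\le G(x^+,Z)\le G+U\ell+\tfrac12\ell^2-\lambda\ell-\delta^2\le\ell\big(\tfrac12\ell-(\lambda-U)\big),$$
so $\ell\ge2(\lambda-U)$. The function $f$ has slope $\lambda$ along $[X,x^+]$, and the point of this segment at distance $\lambda-U$ from $X$ satisfies (7). Thus $G'\ge\frac12(\lambda-U)^2\ge2\delta^2>G$. By (6) this forces $\Delta\ge0$, a contradiction. Together with $\Delta\ge-G$, we have proved that almost surely
$$\Delta_-\le\delta^2\,\mathbf 1_{U>r}+G\,\mathbf 1_{G>\delta^2}. \tag{9}$$

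Since $\mathbb E\Delta_+=\mathbb E\Delta_-$, (8) and (9) give (5). ∎

*Proof of Theorem 2 for $p\ge2$.* Admissibility on the diagonal gives $\phi+\psi\le0$. Hence $\mathbb EG=\frac12\mathbb EU^2-\int(\phi+\psi)\,d\mu\ge\frac12\mathbb EU^2$, which settles $p=2$.

For $p>2$, take $\delta=r/(4p)$ in (5) and integrate against $r^{p-3}dr$ on $(0,\infty)$:
$$\frac{(1+1/p)^{2-p}}{p(p-1)(p-2)}\,\mathbb EU^p\le\frac{\mathbb EU^p}{16p^3}+\frac{2(4p)^{p-2}}{p-2}\,\mathbb EG^{p/2}.$$
Multiplying by $p(p-1)(p-2)$ gives
$$e^{-1}\,\mathbb EU^p\le\tfrac1{16}\,\mathbb EU^p+\tfrac18(4p)^p\,\mathbb EG^{p/2}.$$
As $e^{-1}-\frac1{16}>\frac18$, we conclude that $\|U\|_p\le4p\|\sqrt G\|_p$. ∎

## 7 Costs That Grow Slower than the Prior

For $p<2$, rare large values of the gap must be discounted. At each scale we set them aside and recouple the remaining mass optimally. By (F4), the recoupled mass moves as an almost incompressible flow, and its velocity is close to a gradient.

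*Proof of Theorem 2 for $1<p<2$.***Step 1: notation.** Fix $p_0\in(1,2)$ and let $p\in[p_0,2)$. Put $K=(128/(p_0-1))^{1/(p_0-1)}$. The letter $C$ denotes constants that depend only on $p_0$.

Consider the Hopf–Lax evolution
$$u_t(z)=\inf_x\Big\{\frac{|x-z|^2}{2t}-\phi(x)\Big\},\qquad u_0=-\phi,\quad u_1=\psi .$$
It is bounded and Lipschitz on $[0,1]\times\mathbb R^d$, it is nonincreasing in $t$, and $\partial_tu_t+\frac12|\nabla u_t|^2=0$ almost everywhere. Let $\bar u=\int_0^1u_t\,dt$. Since $\psi\le\bar u\le-\phi$,
$$\tfrac12|z-x|^2\le G(x,z)+\bar u(z)-\bar u(x). \tag{10}$$
Let $B$ be the bounded random variable $|\nabla u_t(x)|$, where $(t,x)$ has law $dt\otimes\mu$. For $\lambda>0$ define
$$c_\lambda(x,z)=\min\{G(x,z),\ \lambda^2+\lambda|z-x|\},\qquad E_\lambda=\mathbb E\,c_\lambda(X,Z).$$

**Step 2: an almost incompressible flow.** Let $\gamma\in\Pi(\mu,\mu)$ be optimal for $c_\lambda$. Let $\kappa$ be its restriction to $\{c_\lambda=G\}$, and let $m$ be the mass of $\kappa'=\gamma-\kappa$. Then
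$$\int G\,d\kappa+\lambda^2m+\lambda\int|z-x|\,d\kappa'\le E_\lambda. \tag{11}$$
Since $c_\lambda\le G$ with equality $\kappa$-a.e., the measure $\kappa$ is $G$-optimal between its marginals. Since $G-c_0$ is bounded and separable, it is also $c_0$-optimal. By (F4), $\mu-\kappa_t$ is a nonnegative measure of mass $m$.

Write $z_t=(1-t)x+tz$. Each $\kappa_t$ is absolutely continuous. So for $\kappa$-a.e. $(x,z)$, the chain rule and the Hamilton–Jacobi equation hold at $(t,z_t)$ for a.e. $t$, and
$$G(x,z)=\tfrac12|z-x|^2-\int_0^1\frac{d}{dt}u_t(z_t)\,dt=\tfrac12\int_0^1|z-x-\nabla u_t(z_t)|^2dt. \tag{12}$$

Let $f$ be a $(\lambda,0)$-truncation of $\bar u$, and let $J=\int|\nabla f|^2d\mu$. By (4), $J\le\int_0^1\!\int\nabla f\cdot\nabla u_t\,d\mu\,dt$. We split the right side into three terms. Since $\gamma$ has equal marginals, the first is
$$\iint\nabla f(z_t)\cdot(z-x)\,d\kappa\,dt=-\int\big(f(z)-f(x)\big)\,d\kappa'\le\lambda\int|z-x|\,d\kappa' .$$
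By (12) and $\kappa_t\le\mu$, the second is
$$\iint\nabla f(z_t)\cdot\big(\nabla u_t(z_t)-(z-x)\big)\,d\kappa\,dt\le\tfrac12J+\int G\,d\kappa .$$
The third is
$$\iint\nabla f\cdot\nabla u_t\,d(\mu-\kappa_t)\,dt\le K\lambda^2m+\lambda\,\mathbb E(B-K\lambda)_+ .$$
Summing and using (11),
$$J\le2KE_\lambda+2\lambda\,\mathbb E(B-K\lambda)_+. \tag{13}$$

**Step 3: tail bounds.** Let $\mathcal A$ be the set of pairs $(x,z)$ with $f(x)=\bar u(x)$, $f(z)=\bar u(z)$ and $G(x,z)\le\lambda^2$. By (10), on $\mathcal A$ we have
$$\tfrac12|z-x|^2\le G(x,z)+f(z)-f(x)\le\lambda^2+\lambda|z-x|, \tag{14}$$
and hence $|z-x|\le3\lambda$. Since $G>\lambda^2$ implies $c_\lambda\ge\lambda^2$, the first inequality in (4) gives
$$\lambda^2\max\big\{\gamma(\mathcal A^c),\ \mathbb P((X,Z)\notin\mathcal A)\big\}\le2J+E_\lambda. \tag{15}$$
This bounds $\lambda^2\,\mathbb P(U>3\lambda)$. For $B$, we split $\mu=\kappa_t+(\mu-\kappa_t)$ and apply Markov's inequality to (12):
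$$\lambda^2\,\mathbb P(B>4\lambda)\le\lambda^2m+\lambda^2\gamma(\mathcal A^c)+2\int G\,d\kappa\le2J+3E_\lambda .$$
With (13), we obtain
$$\lambda^2\max\{\mathbb P(U>4\lambda),\ \mathbb P(B>4\lambda)\}\le7KE_\lambda+4\lambda\,\mathbb E(B-K\lambda)_+ .$$
Put $I=\int_0^\infty E_\lambda\lambda^{p-3}d\lambda$ and integrate against $\lambda^{p-3}d\lambda$:
$$\frac{\max\{\mathbb EU^p,\mathbb EB^p\}}{16p}\le7KI+\frac{4K^{1-p}}{p(p-1)}\,\mathbb EB^p\le7KI+\frac{\mathbb EB^p}{32p}.$$
As $B$ is bounded, the last term can be absorbed, and
$$\max\{\mathbb EU^p,\mathbb EB^p\}\le CI. \tag{16}$$

**Step 4: uniformity as $p\to2$.** Write $\mathbf 1_{\mathcal A}$ for the indicator of $(X,Z)\in\mathcal A$. From (14) and $\mathbb E[f(Z)-f(X)]=0$,
$$\tfrac12\mathbb E[U^2\mathbf 1_{\mathcal A}]\le E_\lambda+\lambda\,\mathbb E[U\mathbf 1_{\mathcal A^c}]\le E_\lambda+\lambda^2\,\mathbb E\mathbf 1_{\mathcal A^c}+\lambda\,\mathbb E(U-\lambda)_+ .$$
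By (15), it follows that
$$\mathbb E\big[\min(U,\lambda)^2\big]\le5E_\lambda+6J+2\lambda\,\mathbb E(U-\lambda)_+ .$$
Insert (13) and integrate against $\lambda^{p-3}d\lambda$. The left side is at least $\mathbb EU^p/(2-p)$, and the right side is at most $CI$ by (16). Hence $\mathbb EU^p\le C(2-p)I$.

**Step 5: conclusion.** We have $c_\lambda(X,Z)\le\min(G,\lambda^2)+\min(G,\lambda U)$, so direct integration gives
$$(2-p)I\le\frac2p\,\mathbb EG^{p/2}+\frac1{p-1}\,\mathbb E\big[G^{p-1}U^{2-p}\big].$$
We may assume that $\|\sqrt G\|_p<\|U\|_p$. Hölder's inequality then yields
$$\|U\|_p^p\le C\,\|\sqrt G\|_p^{2p-2}\,\|U\|_p^{2-p}.$$
Taking $C\ge1$, we get $\|U\|_p\le C^{1/(2p_0-2)}\|\sqrt G\|_p$. ∎

## 8 Conclusion

With one log-concave marginal, the quadratic plan is optimal up to a dimension-free factor for every cost $|x-y|^p$ with $1<p<\infty$. Regularized plans inherit this guarantee, with an additive error measured by the distance between the prior and a separable cost.

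Several questions remain. The best constant in (2) grows at least like $p$ and at most like $p^2$, and we have not closed this gap. Our bound as $p\to1$ is much larger than the lower bound of order $1/(p-1)$, and we do not know whether $t\,\mu(|T-\mathrm{id}|>t)\le CW_1(\mu,\nu)$ holds at the endpoint. One may also ask for the analogue of (2) for a prior $|x-y|^q$, whose linearization is the $q$-Laplace equation.

## A Proofs

### A.1 Proof for Example 1

The entropic plan has density $\exp((x\cdot y-\Phi(x)-\Psi(y))/\varepsilon)$ with respect to $\mu\otimes\nu$, where
$$\Phi(x)=\varepsilon\log\int e^{(x\cdot y-\Psi(y))/\varepsilon}d\nu(y)$$
is convex and lower semi-continuous (Nutz, 2021). Write $\mu=e^{-V}dx$, put $\Lambda=\Phi+\varepsilon V$, and consider the gap $G(x,y)=\Lambda(x)+\Lambda^*(y)-x\cdot y$.

Given $Y=y$, the density of $X$ is proportional to $e^{(x\cdot y-\Lambda(x))/\varepsilon}$. A log-concave density is bounded, so $\Lambda^*(y)<\infty$ for $\nu$-a.e. $y$. The conditional density is then proportional to $e^{-H}$, where $H=G(\cdot,y)/\varepsilon$ is convex with infimum $0$.

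We use a standard scaling argument (see Fradelizi, Madiman & Wang, 2016). By convexity, $e^{-H(x)/2}\le e^{H(x_0)/2}e^{-H((x+x_0)/2)}$. Integrating in $x$ and letting $H(x_0)\to0$ gives $\int e^{-H/2}\le2^d\int e^{-H}$. Thus $\mathbb Ee^{G(X,Y)/(2\varepsilon)}\le2^d$.

By Markov's inequality, $G(X,Y)/(2\varepsilon)$ is stochastically dominated by $d$ plus a standard exponential variable. Hence $\|\sqrt{G(X,Y)}\|_p^2\le\|G(X,Y)\|_p\le2\varepsilon(d+p)$, and Theorem 1 applies. ∎

### A.2 Proof for Proposition 1

*Part 1.* Identify $\mathbb R^2$ with $\mathbb C$. Let $F=u+ih$ be smooth and compactly supported in the disc, and let $R_\epsilon$ be the flow of the divergence-free field $q=(-\partial_2h,\partial_1h)$.

For small $\epsilon$, the map $T=\mathrm{id}+\epsilon\nabla u$ is the Brenier map to $\nu=T_\#\mu$. The map $T\circ R_\epsilon$ also pushes $\mu$ to $\nu$, and its displacement is $\epsilon(\nabla u+q)+O(\epsilon^2)$ uniformly. Since $\nabla u+q=2\bar\partial F$ and $\nabla u=\bar\partial F+\overline{\partial F}$, any constant in (2) is at least
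$$\frac12\Big(\frac{\|\partial F\|_{L^p}}{\|\bar\partial F\|_{L^p}}-1\Big).$$

The ratio is invariant under dilations, so the restriction on the support is immaterial. For $1<p<\infty$ its supremum is the norm of the Beurling transform, which is at least $p^*-1$ (Lehto, 1965). For $p=1$ and $p=\infty$ the supremum is infinite, as shown by mollifying $\eta(\zeta)/\zeta$ and $\eta(\zeta)\,\zeta\log|\zeta|^2$ respectively, with $\eta$ a smooth cutoff equal to $1$ near $0$.

*Part 2.* Let $N\ge4$ be even and $L\ge1$ an integer. List as $z_0,\dots,z_n$, with $n=2L+N$, the successive lattice points on the polygonal line
$$(0,0)\to(L,0)\to(L,N)\to(0,N).$$
Let $\mu$ be uniform on $z_0,\dots,z_{n-1}$ and $\nu$ uniform on $z_1,\dots,z_n$. Every $c_0$-optimal plan is a mixture of optimal bijections. Each of these moves points along a single path from $z_0$ to $z_n$ and fixes all other points.

A path with a step between the two horizontal rows has sum of squared steps at least $N^2$, with equality only for the direct jump $z_0\to z_n$. Any other path visits the vertical side. Its sum of squared steps is at least its $\ell_1$-length, hence at least $n$, and the path of unit steps attains $n$.

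If $p>2$, take $L=N^2$. The direct jump is the only quadratic optimum. Its $p$-cost is $N^p/n\ge N^{p-2}/3$, whereas $W_p^p\le1$.

If $p<2$, take $L=N^2/4$, so that $n<N^2$. Every quadratic optimum visits the vertical side, with steps of length at least $1$. Its $p$-cost is therefore at least $2L/n=N^2/(2n)$, whereas $W_p^p\le N^p/n$.

In both cases the ratio tends to infinity with $N$. ∎
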